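\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\Pp}{\mathsf P}
\newcommand{\m}{\mathbf m}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}\ }

\begin{document}
\sloppy

\title{On the Sharpness of First-Moment Stability Conditions for an Adaptive Polling System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the three-queue polling system of Chernova, Foss and Kim, with renewal arrivals and limited service, in which the second queue is skipped once after being found empty. When the service limit at that queue exceeds one, their stability and instability conditions leave a gap. They conjectured that each vector of means in the gap belongs both to a stable and to an unstable system. We prove the first half of this conjecture and disprove the second by an explicit new stability condition. Then we examine one face of the boundary of their stability condition. On two explicit parts of it, we determine exactly at which points the condition is sharp. The answer is a linear inequality on one part and an arithmetic condition on the other. It follows that the set of means that guarantee stability is not semialgebraic, nor definable in any o-minimal structure.
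\end{abstract}

\section{Introduction}\label{s1}

For many polling systems and queueing networks, the fluid limit approach of Rybko and Stolyar (1992) and Dai (1995) gives a stability criterion in terms of the means of the primitive random variables. When the means do not determine stability, two first-moment questions remain. For which means is \emph{some} system stable, and for which is \emph{every} system stable?

Chernova, Foss and Kim (2012), cited below as CFK, met these questions in a model motivated by Vishnevsky and Semenova (2008). A server polls three queues and serves at most $l_k$ customers per visit to queue $k$. After finding queue 2 empty, it takes a shortcut past that queue in the next cycle. CFK obtained one first-moment condition for stability and one for instability. These match if $l_2=1$. For $l_2\ge2$, CFK conjectured that neither can be improved, that is, that each vector of means in the gap is shared by a stable and an unstable system.

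We show that the instability condition is indeed optimal. The stability condition is optimal too, up to its boundary, among conditions that use the mean service times only through the total load. But it can be improved if they are used separately, so the conjecture is false. The reason is that long services at another queue collect the customers of queue 2 into batches, and this makes the shortcut more frequent whatever the distributions are.

Our main result concerns how far such improvements can go. We consider the face of the boundary on which queue 1 is the bottleneck and needs more cycles per unit time than there are arrivals to queue 2. The condition of CFK can be improved near a point of this face if the mean service times at queues 2 and 3 add up to more than the mean interarrival time at queue 2. Where queue 1 needs at least two cycles per such arrival, it can be improved near no other point. Elsewhere an arithmetic condition appears. We give a rational curve along which the condition of CFK passes infinitely often from being sharp to being improvable. Hence no finite combination of polynomial, exponential and logarithmic inequalities describes the means that guarantee stability.

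That stability may depend on more than the means is well known. Dai et al.\ (2004) proved it for a two-station network; see also the problems in Foss (2009). The closest work to ours is Chernova et al.\ (2013), where the stability region of a different, two-queue adaptive polling system is shown to involve a Laplace transform of a service time. These papers do not determine the worst case over all distributions, and we know of no earlier improvement of the conditions of CFK. Gamarnik and Katz (2009) found another obstacle to explicit criteria, namely undecidability over a class of deterministic networks of unbounded size. Here the model is fixed. The device of proving that a stability set is not semialgebraic by a curve that enters and leaves it infinitely often was used by Kozyakin (1990) for products of matrices.

Section \ref{s2} contains the model and the results, and Section \ref{s3} the fluid criteria. Stable systems are treated in Section \ref{s4}, and unstable ones are constructed in Section \ref{s5}. In Section \ref{s6} we prove the converse parts of the main theorem by a compactness argument over all distributions. Section \ref{s7} lists what remains open.

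\section{Model description and main results}\label{s2}

Queue $k=1,2,3$ has interarrival times $\tau_k(n)$ and service times $\sigma_k(n)$. A visit to it ends when $l_k$ customers have been served or the queue is empty. The limits are fixed throughout, and $l_2\ge2$. A cycle is \emph{standard}, $1\to2\to3\to1$, unless queue 2 was visited and found empty in the previous cycle. In that case it is \emph{reduced}, $1\to3\to1$. The walks $1\to2$, $2\to3$, $3\to1$ and $1\to3$ take times $\xi_1(n),\dots,\xi_4(n)$. Each queue is served in order of arrival, and arrivals are processed first when events coincide.

\medskip\noindent{\bf Stochastic assumptions.}
As in CFK, the ten sequences are independent, each is i.i.d.\ with a finite positive mean, and the interarrival distributions are spread out and have unbounded support. A \emph{system} is a choice of ten such distributions. Its \emph{mean vector} $\m$ consists of
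\[
\lambda_k=1/\E\tau_k,\qquad b_k=\E\sigma_k,\qquad w_k=\E\xi_k .
\]
We put $\zeta=w_1+w_2+w_3$ and $\zeta^*=w_3+w_4$, and always assume $\zeta>\zeta^*$. The queue lengths, the residual times and the server's position (including the skipping flag and the count of services in the current visit) form a Markov process $X$. The system is \emph{stable} if $X$ is positive Harris recurrent, and \emph{unstable} otherwise.

\medskip
Let $\beta_k=\lambda_kb_k$, $\rho_0=\sum_k\beta_k$, $a_k=\lambda_k/l_k$, $a=\max(a_1,a_3)$ and
\[
R(v)=\rho_0+a\,\frac{\zeta+\zeta^*}2+v\,\frac{\zeta-\zeta^*}2 .
\]
Theorems 1 and 2 of CFK say that the conditions
\begin{equation}\label{q2}
\rho_0+a_2\zeta<1
\end{equation}
and $R(a_2)<1$ are necessary for stability, while \eqref{q2} and $R(\min(a,\lambda_2))<1$ together are sufficient. The \emph{gap} $\mathcal G$ is the open set of mean vectors satisfying \eqref{q2} and
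\[
R(a_2)<1<R(\min(a,\lambda_2)).
\]

\begin{theorem}\label{t1}
\begin{enumerate}
\item[(i)] If $\m$ satisfies \eqref{q2} and $R(a_2)<1$, then some system with mean vector $\m$ is stable.
\item[(ii)] If $\m\in\mathcal G$, then some system with the same arrival rates, the same mean walking times and the same total load $\rho_0$ is unstable.
\end{enumerate}
\end{theorem}

In part (ii) one cannot always keep the three mean service times as well.

\begin{theorem}\label{t2}
A system is stable if \eqref{q2} holds and $R(v^*)<1$, where
\[
v^*=\lambda_2-\Big(1-\frac1{l_2}\Big)\max_{j=1,3}\lambda_j(\lambda_2b_j-2)^+ .
\]
\end{theorem}

\begin{example}
Let $l=(1,2,1)$, $\lambda=(2,1,0.01)$, $b=(0.01,0.01,50)$, $\zeta=0.31$ and $\zeta^*=0.03$. Then \eqref{q2} holds and $R(v)=0.87+0.14v$. Since $R(1/2)=0.94$ and $R(1)=1.01$, this vector lies in $\mathcal G$. But $v^*=0.76$ and $R(v^*)=0.9764$, so every system with these means is stable.
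\end{example}

Let $\mathcal S$ be the set of mean vectors for which every system is stable. Consider the following face of the boundary of the stability condition of CFK:
\[
\mathcal F=\{\m:\ a_1>\max(a_3,\lambda_2),\ R(\lambda_2)=1\}.
\]
On $\mathcal F$, both \eqref{q2} and $R(a_2)<1$ hold, so a small increase of $\lambda_1$ leads into $\mathcal G$.

\begin{definition}
A point of $\mathcal F$ is \emph{sharp} if it is a limit of mean vectors of unstable systems, that is, if it is not interior to $\mathcal S$.
\end{definition}

Put
\[
T=1/\lambda_2,\qquad B=\zeta+l_1b_1,\qquad D=\zeta+\zeta^*+2l_1b_1,\qquad g=T-b_2-B .
\]
When queue 1 is long, $B$ is the mean duration of a standard cycle, not counting services at queues 2 and 3, and $D$ is the same quantity for a standard and a reduced cycle together. Note that $B<D<2B$. On $\mathcal F$, the equation $R(\lambda_2)=1$ reads
\begin{equation}\label{face}
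\lambda_2g=\beta_3+(a_1-\lambda_2)D/2,\qquad\text{so that}\quad g>\beta_3T .
\end{equation}

\begin{theorem}\label{t3}
Let $\m\in\mathcal F$.
\begin{enumerate}
\item[(i)] If $b_2+b_3>T$, then $\m$ is not sharp.
\item[(ii)] Let $b_2+b_3\le T$. Then $\m$ is sharp if $T-b_2\ge D$. It is also sharp if $g<\min(w_4,B/2)$ and the open interval $(T-b_2,D)$ contains no integer multiple of $g$.
\item[(iii)] If $b_2+b_3=T$ and $(T-b_2,D)$ contains an integer multiple of $g$, then $\m$ is not sharp.
\end{enumerate}
\end{theorem}

If $a_1\ge2\lambda_2$, then \eqref{face} gives $g>D/2$, and so $T-b_2=B+g>D$. We thus obtain two exact criteria.

\begin{corollary}\label{c1}
A point of $\mathcal F$ with $a_1\ge2\lambda_2$ is sharp if and only if $b_2+b_3\le T$. A point of $\mathcal F$ with $b_2+b_3=T$ and $g<\min(w_4,B/2)$ is sharp if and only if
\[
D\le g\,(\lfloor b_3/g\rfloor+1).
\]
\end{corollary}

\begin{example}\label{curve}
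For $x\ge3$, define $\m(x)$ by $T=4x+6$ and
\begin{gather*}
b=\Big(\frac1{2l_1},\ 2,\ 4x+4\Big),\qquad
w=\Big(2x-\frac12,\ 2x-\frac12,\ \frac12,\ 5\Big),\\
\lambda=\Big(\frac{l_1(T+4)}{T^2},\ \frac1T,\ \frac2{Tb_3}\Big).
\end{gather*}
Then $B=4x$, $D=4x+6$, $g=4$ and $b_2+b_3=T$. Equation \eqref{face} holds, and $\m(x)\in\mathcal F$. By Corollary \ref{c1}, $\m(x)$ is sharp if and only if the fractional part of $x$ is at most $1/2$.
\end{example}

\begin{corollary}
For any $l_1,l_3\ge1$ and $l_2\ge2$, the set $\mathcal S$ is not definable in any o-minimal expansion of the real field. In particular, it is not a finite Boolean combination of sets given by inequalities built from arithmetic operations, $\exp$ and $\log$.
\end{corollary}

\begin{proof}
If $\mathcal S$ were definable, so would be its interior and the set $\{x\ge3:\m(x)\in\operatorname{int}\mathcal S\}$. The latter has infinitely many components, which contradicts o-minimality. The real field with $\exp$ is o-minimal by Wilkie (1996).
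\end{proof}

\section{The fluid model and (in)stability criteria}\label{s3}

Call a visit to queue 2 \emph{productive} if it includes a service, and \emph{empty} otherwise. The first customer served in a productive visit is a \emph{leader}, and the others are \emph{followers}.

We use the fluid limits of CFK, scaling time and space by the norm $|x|$ of the initial state. We only look at fluid times $t>1$, when the initial residual times have expired. At a regular point, let $c$, $r$, $v$ and $e$ be the rates of cycles, reduced cycles, productive visits and followers, and let $d_k$ be the departure rate from queue $k$. Each empty visit causes one reduced cycle. Together with Lemma 1 of CFK, this gives
\begin{gather}
d_k=l_kc\ \text{ if }\bar Q_k>0,\qquad d_k=\lambda_k\ \text{ if }\bar Q_k=0,\label{f1}\\
v=c-2r=d_2-e,\label{f2}\\
\sum_kb_kd_k+c\,\frac{\zeta+\zeta^*}2+v\,\frac{\zeta-\zeta^*}2=1 .\label{f3}
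\end{gather}
Hence the fluid workload $V=\sum_kb_k\bar Q_k$ satisfies
\begin{equation}\label{drift}
V'=\sum_{k:\,\bar Q_k>0}l_kb_k(a_k-c)=R(v)-1+(c-a)\frac{\zeta+\zeta^*}2 .
\end{equation}

We rely on two known facts. First, under \eqref{q2}, $\bar Q_2$ vanishes from a fixed time on. This is Step 1 in the proof of Proposition 1 of CFK, which uses no other condition. Second, the system is stable if $\E_x|X(\delta|x|)|/|x|\to0$ as $|x|\to\infty$ for some $\delta$ (Dai (1995), Theorem 3.1, applied to this model as in CFK). By the uniform integrability established there, it suffices to find $\delta>1$ such that every sequence of initial states with $|x|\to\infty$ has a subsequence along which, almost surely, all fluid limits vanish at time $\delta$. Properties of fluid limits are understood in this sense. In particular, we may use countably many laws of large numbers that hold in probability.

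\begin{lemma}\label{stab}
Let \eqref{q2} hold and $R(v_0)<1$. If the fluid limits satisfy $v\le v_0$ a.e.\ on each interval where $\bar Q_2\equiv0$, then the system is stable.
\end{lemma}

\begin{proof}
Take $\eta>0$ with $R(v_0)+\eta\zeta<1$, and consider times after $\bar Q_2$ has vanished at which $V>0$. Use the first expression in \eqref{drift} if $c\ge a+\eta$, and the second otherwise. In both cases $V'$ is below a negative constant.
\end{proof}

The \emph{saturated} system is the one with infinitely many customers in queue 1. Its fluid limits satisfy \eqref{f1}--\eqref{f3} with $d_1=l_1c$.

\begin{lemma}\label{inst}
Let $\m\in\mathcal G$ and $a_1\ge a_3$. There is $\eta=\eta(\m)>0$ with the following property. A system with means $\m$ is unstable if, from some fixed initial state, the fluid limits of its saturated version almost surely satisfy $\min(e,2r)\le\eta$ a.e.
\end{lemma}

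\begin{proof}
We have $a_2<a_1$, since $\rho_0+a_2\zeta<1<R(a_1)=\rho_0+a_1\zeta$. Suppose that $c\ge(1-\eta)a_1$ at a regular point where $\min(e,2r)\le\eta$. Then $d_k\ge(1-\eta)\lambda_k$ for all $k$, and $v\ge(1-\eta)\min(a_1,\lambda_2)-\eta$. So \eqref{f3} gives
\[
1\ge(1-\eta)R(\min(a_1,\lambda_2))-\eta\zeta,
\]
which is false for small $\eta$. Thus $c\le(1-\eta)a_1$ a.e., and the number of arrivals to queue 1 minus the number of services there tends to infinity a.s. If the original system starts with enough customers in queue 1, then with positive probability it follows the saturated system forever, and $Q_1(t)\to\infty$.
\end{proof}

The next lemma says that the arrivals to queue 2 see the time averages of any process that is independent of them.

\begin{lemma}\label{sample}
Let $A_1\le A_2\le\dots$ be the arrival times at queue 2, with $A_1$ fixed. Uniformly over measurable $f$ with values in $[0,1]$ that vanish outside $[A_1,A_1+L]$,
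\[
\E\Big|\sum_nf(A_n)-\lambda_2\int f\Big|=o(L),\qquad L\to\infty .
\]
The same holds for random $f$ independent of these arrivals.
\end{lemma}

\begin{proof}
Let $A_1=0$. By Stone (1966), the renewal measure $U$ of a spread-out law with mean $1/\lambda_2$ is the sum of a finite measure and a measure with a bounded density that tends to $\lambda_2$. So $\int f\,dU=\lambda_2\int f+o(L)$ uniformly. Applying this twice,
\[
\E\Big(\sum_nf(A_n)\Big)^2\le2\iint f(s)f(s+t)\,U(dt)\,U(ds)=\Big(\lambda_2\int f\Big)^2+o(L^2).
\]
Hence the variance is $o(L^2)$. For random $f$, condition on $f$.
\end{proof}

We shall apply this to the \emph{isolated queue} $j$, for $j=1,3$. This is an initially empty queue with its own server, fed by the customers who arrive at queue $j$. It is independent of the arrivals to queue 2. No customer starts service later in the isolated queue than in the polling system.

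\section{Proof of Theorems \ref{t1}(i) and \ref{t2}}\label{s4}

All our constructions use one family of interarrival distributions. For $0<t_k<1/\lambda_k$ and small $\eps>0$, let
\begin{equation}\label{law}
\tau_k=t_k+\chi\,\frac{(1/\lambda_k-t_k)(1+E)}{2\eps},
\end{equation}
where $\chi$ is Bernoulli with parameter $\eps$ and $E$ is an independent standard exponential variable. This law has mean $1/\lambda_k$ and satisfies the stochastic assumptions. Interarrival intervals with $\chi=1$ are \emph{pauses}, and the periods between them are \emph{bursts}. Pauses occur at rate $\lambda_k\eps$ and fill a fraction $1-\lambda_kt_k(1-\eps)$ of the time. For fixed $t_k$, their minimal length tends to infinity as $\eps\to0$.

\begin{proof}[Proof of Theorem \ref{t1}(i)]
Take constant service and walking times, Poisson arrivals to queues 1 and 3, and the law \eqref{law} with $t_2=\eps$ at queue 2. A productive visit with fewer than $l_2$ services empties the queue. At most one such visit ends in a given pause, and at most $1+x/w_3$ end in a burst of length $x$. So $v\le a_2+\lambda_2\eps(2+1/w_3)$ where $\bar Q_2\equiv0$, and Lemma \ref{stab} applies for small $\eps$.
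\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Fix $j\in\{1,3\}$ with $\lambda_2b_j>2$, if there is one. Divide the time when queue $j$ is non-empty into the intervals during which the same customer is at its head, waiting or in service. Such an interval meets at most one visit to queue 2, since queue $j$ is visited between any two of them.

Suppose that $N$ customers arrive at queue 2 during the interval. Those served in that one visit include at most one leader. The other $N'$ are all waiting at the end of the interval, so they include at most $\lceil N'/l_2\rceil$ leaders. Hence at least $(1-1/l_2)(N-2)$ of the $N$ customers are followers.

Sum this bound over a fluid interval on which $\bar Q_2\equiv0$. By Lemma \ref{sample}, arrivals to queue 2 that find the isolated queue $j$ busy have rate $\lambda_2\beta_j$, and they all find queue $j$ non-empty. Therefore
\[
e\ge(1-1/l_2)(\lambda_2\beta_j-2d_j)\quad\text{a.e.}
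\]
Where $\bar Q_j=0$, the last factor equals $\lambda_j(\lambda_2b_j-2)$. Where $\bar Q_j>0$, all arrivals find queue $j$ non-empty, so that factor may be replaced by
$\lambda_2-2d_j\ge\lambda_2-2/b_j\ge\lambda_j(\lambda_2b_j-2)$.
As also $e\ge0$, we get $v=\lambda_2-e\le v^*$ in all cases, and Lemma \ref{stab} applies.
\end{proof}

\section{Proof of Theorems \ref{t1}(ii) and \ref{t3}(ii)}\label{s5}

Both statements follow from Proposition \ref{p1} below. Put
\[
C=\min\Big(\frac{B+b_2}{1-\beta_3},\ B+b_2+l_3b_3\Big).
\]
This would be the mean cycle time of the saturated system if exactly one customer of queue 2 were served in each cycle.

\begin{proposition}\label{p1}
Let $\m\in\mathcal G$ and $a_1\ge a_3$. Some system with mean vector $\m$ is unstable in each of the following cases:
\begin{enumerate}
\item[(a)] $T\le B+b_2$;
\item[(b)] $b_2+b_3<C<T$, and $B/D$ is irrational;
\item[(c)] $C\le b_2+b_3<T$, $T-b_2>D$, and $B/D$ is irrational;
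\item[(d)] $C\le b_2+b_3<T$, $2g<B$, and, for some integer $q$,
\[
D-w_4<qg<T-b_2\le D<(q+1)g .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We verify the condition of Lemma \ref{inst}. Arrivals to queue 1 are Poisson, and those to queues 2 and 3 follow \eqref{law}. All service and walking times are constant, except for $\xi_4$ in case (d). The saturated system starts with queues 2 and 3 empty and the server arriving at queue 2. We choose $\eps$ last, and $O(1)$ denotes a bound independent of $\eps$. Let $W_n$ be the time that customer $n$ of queue 2 waits before service. A \emph{joint burst} is a maximal period in which neither stream 2 nor stream 3 pauses.

During a burst of stream 2, an empty visit begins less than $t_2$ after the start of the previous service at queue 2. We shall always have $t_2\le B+b_2+l_3b_3$. Therefore:
\begin{equation}\label{obs}
\parbox{0.82\textwidth}{if the server leaves queue 3 non-empty and its next cycle contains an empty visit to queue 2, then that visit falls in a pause of stream 2.}
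\end{equation}

\step{Step 1. Case (a).}
Here $t_2<B+b_2$, so empty visits occur only in pauses. They are at least $D$ apart. Hence $r$ is as small as we wish if $t_2$ is close to $T$ and $\eps$ is small.

\step{Step 2. Case (b) with $C=B+b_2+l_3b_3$.}
In this case $1/\lambda_3\le C/l_3$. Take $t_2=C$ and $t_3$ close to $1/\lambda_3$, and put $F=B+l_3b_3$. If $n+1$ is a follower, then $W_{n+1}\le W_n-F$. If it is the leader of the next visit, then $W_{n+1}\le W_n$. If an empty visit intervenes, then $W_{n+1}<D+2l_3b_3<2F$. So the waits are below $2F$, and there is an empty visit between any two followers.

Consider the part of a joint burst up to the last moment when the server leaves queue 3 empty. By \eqref{obs}, only $O(1)$ empty visits occur in the rest of the joint burst. Let this part have length $x$ and contain $n_e$ empty visits and $n_f\le n_e+1$ followers. In it, $N=x/t_2+O(1)$ customers are served at queue 2, and at least $x/t_3-1\ge l_3N-O(1)$ at queue 3. Adding up the server's time,
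\[
x\ge Nb_2+(N-n_f)B+n_eD+l_3Nb_3-O(1)\ge x+n_e(D-B)-O(1).
\]
So each joint burst contains $O(1)$ followers. Counting all arrivals to queue 2 during pauses of stream 3 as followers, we obtain
$e\le(1-\lambda_3t_3)/t_2+O(\eps)$, which is as small as we wish.

\step{Step 3. Parameters for the remaining cases.}
Now $C=(B+b_2)/(1-\beta_3)<B+b_2+l_3b_3$. In cases (c) and (d) we have $b_3>B$, so $D<B+b_3$. We choose $t_2$ with
\[
\max(C,\,b_2+b_3)<t_2<\min(T,\,B+b_2+l_3b_3)
\]
and put $h=t_2-b_2-B>0$. In case (b) we take $t_2$ close to $C$. In case (c) we take $B+h>D$. In case (d) we take $t_2$ so close to $T$ that
\[
D-w_4<qh<B+h<D<(q+1)h,
\]
and such that $B/h$ is irrational. In this case we give $\xi_4$ two values, with mean $w_4$, such that $D-w_4+\xi_4\in\{qh,(q+1)h\}$.

The time from an empty visit to the next visit to queue 2, not counting services at queue 3, will be called a \emph{detour}. Its largest possible length $D^+$ is $D$ in cases (b) and (c), and $(q+1)h<B+2h$ in case (d). In all cases, detour lengths lie in $(B,2B)$ and $B/D^+$ is irrational.

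Define $\theta$, $t_3$ and $\kappa$ by
\[
\theta=\frac{B+b_2}{t_2}=1-\frac{b_3}{t_3},\qquad
\kappa=\frac1\theta-1=\frac{b_3}{t_3-b_3}.
\]
Then $t_2>C$ gives $t_3<1/\lambda_3$, and $t_2<B+b_2+l_3b_3$ gives
\begin{equation}\label{light}
B+b_2<l_3(t_3-b_3).
\end{equation}

\step{Step 4. A bounded phase variable.}
For $k=2,3$, let $Y_k$ be the maximum of $b_k-t_k$ and the current time minus the arrival time of the next customer to be served at queue $k$. We evaluate it between the server's activities. Queue $k$ is then empty exactly when $Y_k<0$. Let $H=w_3+l_1b_1+w_1$ be the time from leaving queue 3 to reaching queue 2, and put
\[
\Phi=Y_2+\kappa(Y_3-H)+b_3 .
\]
A service at queue $k$ changes $Y_k$ by at most $b_k-t_k$. Any other activity raises $Y_k$ by at most its duration. So the change of $\Phi$ is at most
\begin{equation}\label{incr}
\begin{array}{cl}
x/\theta&\text{for a walk, or a service at queue 1, of length }x,\\
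-B/\theta&\text{for a service at queue 2},\\
0&\text{for a service at queue 3}.
\end{array}
\end{equation}
Let $\Phi_n$ be the value at the start of service of customer $n$ of queue 2. We claim that, for small $\eps$ and all $n$,
\begin{equation}\label{bound}
\Phi_n<b_3+D^+/\theta .
\end{equation}
This bound implies that $Y_2$ and $Y_3$ are $O(1)$ at these moments.

We argue by induction. By \eqref{incr}, $\Phi_{n+1}\le\Phi_n$ unless an empty visit intervenes. If one does, consider the last such visit. If the server had just left queue 3 empty, then $Y_2<0$ and $Y_3<H$ at this visit. So $\Phi<b_3$ there, and \eqref{bound} follows for $n+1$.

Otherwise, by \eqref{obs}, the visit lies within $O(1)$ of the end of a pause of stream 2. Customer $n$ was served within $O(1)$ of the beginning of that pause, with $Y_3=O(1)$. Since then, each absence of the server from queue 3 has lasted at most $B$. By \eqref{light}, the value of $Y_3$ on leaving queue 3 falls by a fixed amount per cycle until it is negative, and then it stays negative. As the pause is long, this is a contradiction. The last argument also covers the first customer, since queue 3 is initially empty.

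\step{Step 5. Joint bursts.}
Discard $O(1)$ customers at the two ends of a joint burst. For the rest, the bounds \eqref{incr} are equalities. Also $Y_3\ge b_3-t_3+H$ whenever the server is at queue 2, so $0\le W_n\le\Phi_n$. Put $\delta=t_2-b_2-b_3>0$. There are two kinds of transition.
\begin{itemize}
\item If $n+1$ is a leader, then $\theta(\Phi_{n+1}-\Phi_n)$ is the sum of the intervening detours.
\item If $n+1$ is a follower, then $\theta(\Phi_{n+1}-\Phi_n)=-B$. This requires $W_n\ge t_2-b_2$, and hence $\Phi_n\ge b_3+\delta$.
\end{itemize}
As $\Phi_n$ is bounded, in any part of a joint burst
\begin{equation}\label{bal}
B\cdot(\text{number of followers})=\text{sum of the detours}+O(1).
\end{equation}

Consider a part in which all detours equal $D^+$. Modulo $D^+/\theta$, the phase $\Phi_n$ changes only at followers, by an irrational rotation. So, after $O(1)$ followers, it lies in $[b_3,b_3+\delta)$ modulo $D^+/\theta$. By \eqref{bound}, we then have $\Phi_n<b_3+\delta$. The next customer is therefore a leader and the residue is preserved, so no more followers occur. By \eqref{bal}, such a part contains fewer than $K$ detours, for some $K=O(1)$.

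In cases (b) and (c), this shows that a joint burst contains $O(1)$ followers. In case (d), split the sequence $\xi_4(1),\xi_4(2),\dots$ into blocks of length $M$. Call a block good if it contains $K$ consecutive copies of the larger value. No joint burst uses a whole good block. So all but $2M+O(1)$ of its detours come from blocks that are not good, and the frequency of such blocks tends to zero as $M\to\infty$. Take $M$ large and then $\eps$ small. By \eqref{bal}, in all cases the rate of followers in joint bursts is as small as we wish.

\step{Step 6. Pauses of stream 3.}
In case (b), $t_3$ is close to $1/\lambda_3$, and we finish as in Step 2. In cases (c) and (d), consider the overlap of a burst of stream 2 with a pause of stream 3. After $O(1)$ time, queue 3 is empty. From then on, a follower requires $W_n\ge B+h$ and has $W_{n+1}=W_n-B-h$. A leader has $W_{n+1}=W_n-h$, with a detour added if this number is negative. So, after $O(1)$ customers, $W_n<D^+$ throughout.

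In case (c), $D^+<B+h$, and no more followers occur. In case (d), the residue of $W_n$ modulo $h$ changes only at followers, by the irrational rotation $-B$. After $O(1)$ followers it lies in $[0,B+h-qh)$. Since $W_n<(q+1)h$, this gives $W_n<B+h$, and again no more followers occur. These overlaps therefore contribute $O(\eps)$ to $e$, and Lemma \ref{inst} applies.
\end{proof}

If $a_3>a_1$, then Lemma \ref{inst} and Proposition \ref{p1} hold with the roles of queues 1 and 3 exchanged. The proofs are the same, with $H=w_1$.

\begin{proof}[Proof of Theorem \ref{t1}(ii)]
We may assume $a_1\ge a_3$. Choose new small values of $b_2$ and $b_3$, and determine $b_1$ from $\rho_0$. The new vector is still in $\mathcal G$. As $b_3\to0$, both $B+b_2$ and $C$ tend to
\[
C_0=\zeta+\rho_0/a_1+b_2(1-\lambda_2/a_1)>b_2 .
\]
We can fix $b_2$ so that $C_0\ne T$. This is clear if $\lambda_2\ne a_1$, and otherwise $C_0=R(a_1)T>T$. If $C_0>T$, case (a) applies for small $b_3$. If $C_0<T$, case (b) applies for all but countably many small $b_3$, because $B/D=B/(2B-\zeta+\zeta^*)$ is strictly monotone in $b_3$.
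\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(ii)]
By \eqref{face}, $C<T$ at $\m$ and near it. Either $T-b_2\ge D$, or $g<\min(w_4,B/2)$ and $qg\le T-b_2<D\le(q+1)g$ for some $q\ge1$.

Decrease $b_3$ and $w_4$ slightly. Then increase $w_1$ by a much smaller amount, chosen so that $B/D$ is irrational. The inequalities just listed become strict, and $b_2+b_3<T$. In the second alternative, $w_4>g$ also gives $D-w_4<qg$. Finally, adjust $\lambda_1$, which does not enter $B$, $C$, $D$ or $g$, so that $R(\lambda_2)$ is slightly above 1. We obtain vectors in $\mathcal G$, arbitrarily close to $\m$, that satisfy (b), (c) or (d).
\end{proof}

\section{Proof of Theorem \ref{t3}(i) and (iii)}\label{s6}

The two statements are contained in the following proposition.

\begin{proposition}\label{p2}
Let $\m\in\mathcal F$ be sharp and $T\le b_2+b_3$. Then $T=b_2+b_3$, and the interval $(b_3,D)$ contains no integer multiple of $g$.
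\end{proposition}

We first show that unstable systems near $\m$ have long stretches with very few followers. From these we extract deterministic trajectories with no followers at all, which can be analysed directly.

Call an arrival to queue 2 \emph{crowded} if it finds a customer there, waiting or in service. Every follower is crowded. Conversely, if customer $n+1$ is crowded, then $n$ or $n+1$ is a follower, because $l_2\ge2$.

\begin{lemma}\label{window}
Let $\m\in\mathcal F$ and $\eta>0$. Every unstable system with means close enough to $\m$ has the following property. For all large $L$, its saturated version has a state, with all residual times at most $\eta L$, from which the expected number of crowded arrivals in $[0,2L]$ is at most $\eta L$.
\end{lemma}

\begin{proof}
Suppose that this fails for arbitrarily large $L$, and observe the original system at the grid times $2jL$. An interarrival, service or walking time of length $x>\eta L$ covers at most $x(1+1/\eta)/L$ grid times. The long-run fraction of time covered by such intervals tends to zero as $L\to\infty$, since the means are finite. So we may fix $L$, at which the property fails, such that on each fluid interval at least half of the grid times have all residual times at most $\eta L$.

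If $Q_1$ is large at such a grid time, then the conditional expectation of the number of crowded arrivals before the next grid time is at least $\eta L/2$. Indeed, the system agrees with the saturated one over this period with probability tending to one as $Q_1\to\infty$, uniformly in the rest of the state, and the number of arrivals has a uniformly bounded second moment. By the law of large numbers for martingale differences, crowded arrivals have fluid rate at least $\eta/8$ where $\bar Q_1>0$. So, after $\bar Q_2$ has vanished, $v\le\lambda_2-\eta/16$ where $\bar Q_1>0$.

Near $\m$ we have \eqref{q2} and $R(\lambda_2-\eta/16)<1$. As in Lemma \ref{stab}, $V'$ is then below a negative constant where $\bar Q_1>0$. The same holds where only $\bar Q_3$ is positive. To see this, use the first expression in \eqref{drift} if $c\ge(a_1+a_3)/2$, and the second, with $v\le\lambda_2$, otherwise. So the system is stable, a contradiction.
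\end{proof}

\subsection{Limits of unstable systems}

Let $\m\in\mathcal F$ be sharp. Take unstable systems, indexed by $i$, whose means tend to $\m$ and to which Lemma \ref{window} applies with $\eta_i\to0$. Their distributions are tight, so we may assume that they converge weakly to those of some variables $\tau_k^\circ$, $\sigma_k^\circ$, $\xi_k^\circ$. By Fatou's lemma, the expectation of each limit variable is at most the value prescribed by $\m$. If equality holds, we say that the variable \emph{keeps its mean}.

Run the $i$th saturated system from the state given by Lemma \ref{window}. Choose $L=L_i\ge i$ so large that each primitive variable $\sigma$ has $\E[\sigma;\sigma>L]\le1/i$. We also require the errors in Lemma \ref{sample}, and in the first $i$ of the countably many renewal-reward laws used below, to be at most $L/i$ in mean. The index $i$ will be omitted.

The \emph{density} of a family of events is the limit of their expected number divided by $L$. All limits in $i$ are taken along one fixed free ultrafilter, so densities exist and are additive. Arrivals to queue 2 in $[0,L]$ have density $\lambda_2$. Crowded arrivals in $[0,2L]$ have density zero.

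An uncrowded arrival in $[0,L]$ sees a state $z$. It consists of the server's position, the residual time of its current activity, the length $Q_3$, and the residual interarrival time $y$ at queue 3. We allow the last three coordinates to be infinite, so that the states form a compact metric space. Let $\pi$ be the weak limit of the normalised expected empirical measures of these states. Each neighbourhood of a point of $\operatorname{supp}\pi$ is seen with positive density. By Lemma \ref{sample} and the renewal-reward theorem,
\begin{equation}\label{resid}
\pi(y\le x)=\lambda_3\E\min(\tau_3^\circ,x),\qquad
\pi(y=\infty)=1-\lambda_3\E\tau_3^\circ .
\end{equation}

\begin{lemma}\label{means}
The variables $\sigma_k^\circ$ and $\xi_k^\circ$, $k=1,2,3$, are bounded and keep their means.
\end{lemma}

\begin{proof}
Fix one of these six types of activity, with duration $\sigma$. It suffices to show that $\E(\sigma-M)^+\to0$ for some constant $M$.

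For an uncrowded arrival at time $A$, consider the first activity of this type that starts after it. If the type is service at queue 3, consider only arrivals that see a customer waiting there. At most one visit to queue 2 takes place between $A$ and the end of this activity. So at most $l_2$ of the later arrivals in the interval $[A,A+\min(\sigma,L)]$ are uncrowded. In particular, no point is covered by more than $l_2+1$ such intervals.

The duration $\sigma$ is independent of the past and of the arrival stream. By Wald's identity, the expected number of later arrivals in $[A,A+x]$ is at least $\lambda_2x-1$. Hence the interval contains, in conditional expectation, at least $\E(\lambda_2\min(\sigma,L)-l_2-1)^+$ crowded arrivals. If the arrivals under consideration have positive density, this expectation must tend to zero, as required.

It remains to treat $\sigma_3$ when the arrivals that see a waiting customer at queue 3 have density zero. In the isolated queue 3, the residual service time exceeds $2T$ for a fraction $\lambda_3\E(\sigma_3-2T)^+$ of the time. An arrival to queue 2 at such a moment sees, at the real queue 3, either a waiting customer or a residual service time above $2T$. In the second case the next arrival is crowded with probability at least $\Pp(\tau_2\le2T)\ge1/2-o(1)$. So both cases have density zero, and Lemma \ref{sample} gives $\E(\sigma_3-2T)^+\to0$.
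\end{proof}

Choose values $t_2,t_3,\hat b_k,\hat w_k$ in the supports of $\tau_2^\circ,\tau_3^\circ,\sigma_k^\circ,\xi_k^\circ$. For $k=1,2,3$ we always take $\hat b_k$ and $\hat w_k$ maximal, so $\hat b_k\ge b_k$ and $\hat w_k\ge w_k$. Let $\hat B$, $\hat D$, $\hat H$ be $B$, $D$ and $H=w_3+l_1b_1+w_1$ computed from these values.

A \emph{trajectory} from $z$ is an evolution of the saturated system that starts in state $z$ with the arrival of customer 0 to queue 2 at time 0, and in which all further primitive variables take the chosen values. We allow one service or walking time to take another value in its support. When an arrival coincides with a decision of the server, either order is allowed. The trajectory is \emph{calm} if it has no followers and the waits at queue 2 satisfy
\[
0\le W_n\le t_2-\hat b_2\quad\text{for all }n.
\]

\begin{lemma}\label{calm}
Let $z\in\operatorname{supp}\pi$. Suppose that $t_3>0$, or that $Q_3=\infty$ or $y=\infty$ in $z$. Then, for the chosen values, there is a calm trajectory from $z$. If empty visits in $[0,2L]$ have density zero, there is one without empty visits.
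\end{lemma}

\begin{proof}
Fix $K$ and $\eps$. Consider the uncrowded arrivals that see a state within $\eps$ of $z$, and after which the next $K$ terms of each primitive sequence are within $\eps$ of the prescribed values. By independence and weak convergence, they have positive density. Those for which one of the next $K$ arrivals is crowded have density zero. So some of our systems have a piece of sample path of this kind with no crowded arrival. In particular, $t_2\ge\hat b_2>0$, and the residual activity time in $z$ is at most $t_2$.

Let $K\to\infty$ and $\eps\to0$, and pass to a diagonal subsequence along which each successive decision of the server is eventually constant. The times of these decisions converge, and the inequalities that determine them persist in weak form. The limit is a calm trajectory. If empty visits have density zero, we exclude them in the same way as crowded arrivals.
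\end{proof}

\subsection{Analysis of calm trajectories}

\begin{proof}[Proof of Proposition \ref{p2}]
Take $t_2$ minimal in its support, so that $t_2\le T\le\hat b_2+\hat b_3$. In Steps 1--3 we also take $\hat w_4$ minimal, so that $\hat w_4\le w_4<\hat w_1+\hat w_2$.

\step{Step 1. $Q_3<\infty$ on $\operatorname{supp}\pi$, and $\Pp(\tau_3^\circ>0)>0$.}
In a calm trajectory, the server finds queue 3 empty infinitely often. Otherwise the services at queue 2 would eventually start at least $\hat B+\hat b_2+\hat b_3>t_2$ apart, and $W_n$ would be unbounded. By Lemma \ref{calm}, $Q_3<\infty$ on $\operatorname{supp}\pi$.

Suppose that $\tau_3^\circ=0$ a.s., and fix $M$. With probability tending to one, a customer of queue 3 is followed by $M$ others within time $b_3/2$. The isolated queue then holds at least $M$ customers during all but $b_3/2$ time units of that customer's service. By Lemma \ref{sample}, $\pi(Q_3\ge M)\ge\beta_3/2$ for all $M$, a contradiction.

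\step{Step 2. $T=b_2+b_3$.}
Take any positive $t_3$ in the support of $\tau_3^\circ$, and a calm trajectory with $y<\infty$. Adding up the server's time until the moments when queue 3 is empty, we get
\[
\frac{\hat B+\hat b_2}{t_2}+\frac{\hat b_3}{t_3}\le1 .
\]
Since $t_2<\hat B+\hat b_2+\hat b_3$, this implies
\begin{equation}\label{t3big}
t_3>\hat B+\hat b_2+\hat b_3 .
\end{equation}
Each absence of the server from queue 3 lasts at most $\hat B+\hat b_2$. So once the server leaves queue 3 empty, it does so at every later visit.

Put $u_n=nt_2-\hat H$. For large $n$, the server leaves queue 3 at time $u_n+W_n$ on its way to serve customer $n$. Call $n$ \emph{critical} if a customer arrives at queue 3 in $(u_n-\eps,u_n)$, where $\eps>0$ is small. By \eqref{resid} and compactness, every $y\in[0,t_3]$ occurs in some point of $\operatorname{supp}\pi$. Choose $y\equiv-\hat H-\eps/2$ modulo $t_3$. Then infinitely many $n$ are critical, because $nt_2$ comes closer than $\eps/2$ to $t_3\mathbb Z$ infinitely often.

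For a large critical $n$, the server leaves queue 3 empty at time $u_n+W_n\ge u_n$. By then it has served the customer who arrived in $(u_n-\eps,u_n)$. Hence
\begin{equation}\label{pin}
W_n>\hat b_3-\eps\quad\text{for all large critical }n .
\end{equation}
As the trajectory is calm and $\eps$ is arbitrary, $t_2\ge\hat b_2+\hat b_3$. Thus
\[
T\ge t_2\ge\hat b_2+\hat b_3\ge b_2+b_3\ge T .
\]
This proves the first assertion. It also shows that $\tau_2^\circ=T$ a.s., $\hat b_2=b_2$ and $\hat b_3=b_3$. From now on, calm trajectories satisfy $0\le W_n\le b_3$.

\step{Step 3. $\hat B=B$ and $\hat H=H$.}
Suppose that one of $\sigma_1^\circ,\xi_1^\circ,\xi_2^\circ,\xi_3^\circ$ has a support point at distance $\gamma>0$ below its maximum. Then $\gamma<\hat D$. From the state chosen in Step 2, take two calm trajectories: one with constant values, and one in which a single activity is shortened by $\gamma$. Denote their waits by $W_n$ and $W_n'$.

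Let $n$ be large and critical. By \eqref{pin}, both waits lie in $(b_3-\eps,b_3]$. By \eqref{t3big}, the same customers of queue 3 are served before customer $n$ in both trajectories. The numbers of productive visits also agree, and each empty visit adds $\hat D$ to the elapsed time. So $W_n-W_n'\in\gamma+\hat D\mathbb Z$, which is impossible for small $\eps$. The four variables are therefore constant, and the claim follows from Lemma \ref{means}.

\step{Step 4. $\xi_4^\circ$ keeps its mean.}
Let $\hat w_4$ be any point of its support, and use only trajectories with constant values. Let $i_n$ and $j_n$ be the numbers of empty visits and of services at queue 3 between the services of customers $n$ and $n+1$. In a calm trajectory,
\begin{equation}\label{rec}
W_{n+1}=W_n-g+\hat D\,i_n+b_3\,j_n\in[0,b_3].
\end{equation}
If $\tau_3^\circ$ does not keep its mean, we start from a state with $y=\infty$, which exists by \eqref{resid}. Then $j_n=0$ eventually, and we call this the \emph{silent case}. Otherwise we take $t_3\ge1/\lambda_3$, and $y$ as in Step 2. In both cases the long-run average of $b_3j_n$ is at most $\beta_3T$, which is less than $g$ by \eqref{face}. So every such calm trajectory has infinitely many empty visits.

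By Lemma \ref{calm}, empty visits in $[0,2L]$ have positive density. The proof of that lemma only involves empty visits before time $L+K(T+\eps)$. We may restrict it to arrivals before time $(1-\alpha)L$, for a small $\alpha>0$ depending on $K$ and $\eps$, since the remaining arrivals have density $\alpha\lambda_2$. So empty visits in $[0,L]$ have positive density, and so do the walks $1\to3$ that start in $[0,L]$.

Call a moment \emph{late} if nobody has arrived at queue 2 during the preceding $T$ time units. Since $\tau_2^\circ=T$ and $\E\tau_2\to T$, we have $\E(\tau_2-T)^+\to0$. So the expected amount of late time in $[0,2L]$ is $o(L)$. A part of a walk that contains $k$ arrivals contains at least $k-1$ crowded ones, and at most $(k+1)T$ of it is not late. If its length is $x$, then
\[
(x-2T)^+\le T\cdot(\text{crowded arrivals in it})+(\text{late time in it}).
\]
Sum this over the walks $1\to3$ that start in $[0,L]$, each truncated at length $L$. We get $\E(\min(\xi_4,L)-2T)^+\to0$, which proves the claim.

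\step{Step 5. The arithmetic condition.}
We may now take $\hat w_4\ge w_4$, so that $\hat D\ge D$. Consider a calm trajectory as in Step 4. Suppose that $(b_3,D)$ contains a multiple of $g$. Let $qg$ be the least one, and put $\gamma=\hat D-qg>0$. Since $b_3=B+g<D<2B$, we have $b_3>2g$. Thus
\[
q\ge3,\qquad(q-1)g\le b_3<qg .
\]
By \eqref{rec}, $i_n+j_n\le1$ for all $n$, and $i_n+j_n=1$ implies $W_n\le g$.

In the silent case, let $n$ be large with $i_n=1$. Then $W_{n+1}=(q-1)g+W_n+\gamma<qg$, so $0<W_n+\gamma<g$. The waits now decrease in steps of $g$, and the next empty visit must follow the wait $W_n+\gamma$. So the waits that precede successive empty visits increase by $\gamma$ each time, which is impossible.

In the other case, \eqref{t3big} still holds. The server finds queue 3 empty at the end of each walk $1\to3$, because $i_n+j_n\le1$. So, as in Step 2, it eventually always leaves queue 3 empty, and \eqref{pin} holds. For large $n$ with $j_n=1$, the customer served at queue 3 arrived in $[u_n,u_{n+1}]$. Indeed, that queue was empty at time $u_n+W_n$, and the service began at time $u_{n+1}+W_{n+1}-b_3$.

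There are infinitely many empty visits. So we can find two consecutive services at queue 3, with $j_n=j_{n+N}=1$ and $n$ large, that have an empty visit between them. Since $W_n$ and $W_{n+N}$ lie in $[0,g]$, equation \eqref{rec} gives
\[
Ng\ge b_3+\hat D-g>(2q-2)g .
\]
Hence $N\ge2q-1$, and
\begin{equation}\label{low}
t_3\ge u_{n+N}-u_{n+1}\ge(2q-2)T .
\end{equation}

On the other hand, let $n$ be large and critical, with $\eps<\min(\gamma,T)$. Let $s\ge0$ be the least integer with $i_{n+s}+j_{n+s}=1$. Then $W_n-sg\ge0$, so $s\le q-1$. If $i_{n+s}=1$, then \eqref{pin} gives
\[
W_{n+s+1}=W_n-(s+1)g+\hat D\ge W_n+\gamma>b_3,
\]
which is impossible. So $j_{n+s}=1$. The customer who arrived at queue 3 in $(u_n-\eps,u_n)$ is therefore followed by another one no later than $u_{n+s+1}$. Thus $t_3<qT+\eps<(q+1)T$. Since $q\ge3$, this contradicts \eqref{low}.
\end{proof}

\section{Discussion}\label{s7}

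Theorem \ref{t1}(i) and the instability theorem of CFK identify the means for which some system is stable. They are given by finitely many polynomial inequalities. The set $\mathcal S$, for which every system is stable, has no such description, and we have determined its boundary only in part.

Theorem \ref{t3} does not cover the face $a\le\lambda_2$ or the case $a_1=a_3$, and it leaves open some points of $\mathcal F$ with $b_2+b_3\le T<b_2+D$. The neighbourhoods in its parts (i) and (iii) come from compactness, so Theorem \ref{t2} is our only explicit improvement. Our unstable systems have nearly periodic arrivals to queues 2 and 3, and the worst case among systems with Poisson arrivals is a separate question. We have not addressed the other conjecture of CFK, that no finite number of moments determines stability in this model.

\end{document}
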